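\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}

\title{On Approximating Robust Optimization Problems with Log-Concave Random Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For min-max and min-max regret problems with $K$ scenarios in $\R^n$, the midpoint method is a $K$-approximation, and aggregating to $m$ scenarios gives a $(K/m)$-approximation. These bounds are tight in the worst case, but far from what is observed on sampled scenarios.

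We prove much stronger guarantees for scenarios drawn independently from log-concave distributions, with arbitrary correlations between cost coefficients. They hold with high probability for every compact feasible set that is fixed in advance (with nonnegative objective values in the min-max case). If the scenarios come from $r$ unknown distributions, a $(1+\varepsilon)$-approximation can be found by enumerating subproblems, each of which bounds the costs from both sides in only $\mathcal{O}(r\varepsilon^{-2}\log^4(nK/\varepsilon))$ scenarios. For fixed $r$ and unbounded $K$, this gives quasi-polynomial approximation schemes for shortest path, spanning tree, selection and (with randomization) assignment. For a single distribution, the midpoint method is an $\mathcal{O}(\log K)$-approximation in every dimension. If the distribution is also centrally symmetric and $\log n=K^{o(1)}$, its ratio for min-max regret is at most $3+o(1)$. Neither the order $\log K$ nor the constant $3$ can be improved.
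\end{abstract}

\section{Introduction}

Let $\X\subseteq\R^n$ be a nonempty compact set of feasible solutions, and let $c_1,\dots,c_K\in\R^n$ be cost scenarios, where $n,K\ge2$. Write $\opt(c)=\min_{x\in\X}c^\top x$ and $\reg(c,x)=c^\top x-\opt(c)$. The min-max and the min-max regret problem are
\[ \min_{x\in\X}\max_{i\in[K]}c_i^\top x \qquad\text{and}\qquad \min_{x\in\X}\max_{i\in[K]}\reg(c_i,x), \]
see the survey \cite{ABV09}. For min-max we always make the usual assumption that $c_i^\top x\ge0$ on $\X$. Both problems then have the form
\[ \OPT=\min_{x\in\X}\val(x),\qquad \val(x)=\max_{i\in[K]}\ell_i(x),\qquad \ell_i(x)=c_i^\top x-d(c_i), \tag{R} \]
with $d=0$ or $d=\opt$, and in both cases $\ell_i(x)\ge\reg(c_i,x)\ge0$.

The midpoint method returns a solution $\hat x$ that is optimal for the average scenario $\bar c$. Since $\hat x$ minimizes $\sum_i\ell_i$, it is a $K$-approximation. Chassein and Goerigk \cite{CG16} showed that aggregating to $m$ scenarios instead of one gives the tight ratio $K/m$. Combined with approximation schemes for a fixed number of scenarios \cite{ABV07}, this yields $(\varepsilon K)$-approximations. On random instances, they measured ratios far below these guarantees. This raises two questions. How many scenarios does one have to treat at a time if the uncertainty set is a sample? And how good is the midpoint method in that case?

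Later work on scenario reduction optimizes the representative scenarios and computes a guarantee for the given instance \cite{G18,GK22,FGK24}. Better worst-case ratios are known for particular problems, such as $\mathcal{O}(\log n\log K)$ in quasi-polynomial time for min-max shortest path \cite{LXZ24}. However, min-max (regret) shortest path and assignment have no quasi-polynomial $(\log^{1-\gamma}K)$-approximation for any $\gamma>0$, unless NP has quasi-polynomial algorithms \cite{KZ09}; see also \cite{CMM26}. The midpoint is a 2-approximation for regret if the uncertainty set is centrally symmetric \cite{KZ06,C12}. This does not carry over to samples, since $K\le n$ points in general position span a simplex. The standard bounds for sampled problems grow linearly in $n$ \cite{CC05} or in $\log|\X|$ \cite{KSH02}. Closest in spirit to our work is the probabilistic analysis of affine policies in two-stage robust optimization by El Housni and Goyal \cite{EG17}.

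In this paper we answer both questions for log-concave distributions. A distribution is \emph{log-concave} if it has a log-concave density on some affine subspace. Examples are Gaussians, uniform distributions on boxes, polytopes or ellipsoids, products of exponential distributions, point masses, and all affine images of these. We say that the scenarios have \emph{$r$ sources} if they are independent and $[K]$ can be partitioned into $r$ classes, such that the scenarios of a class share one log-concave distribution. By conditioning on the components, this covers samples from a mixture of $r$ such distributions. It also covers fixed outliers, which count as one source each. The set $\X$ and the distributions may be chosen by an adversary before the scenarios are drawn. Our algorithms know neither the distributions nor the classes, and the classes need not be separated in any way.

\begin{table}[htbp]
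\centering\small
\begin{tabular}{l|c|ll}
Method & Worst case & \multicolumn{2}{l}{$r$ sources, with high probability}\\
\hline
$m$ scenarios at a time & $K/m$ \cite{CG16} & $1+\varepsilon$ & $m=\mathcal{O}(r\varepsilon^{-2}\log^4(nK/\varepsilon))$\\
Midpoint & $K$ & $\mathcal{O}(\log K)$ & $r=1$\\
Midpoint, regret & $K$ & $3+o(1)$ & $r=1$, symmetric, $\log n=K^{o(1)}$
\end{tabular}
\caption{Guarantees for an arbitrary feasible set (Theorems~\ref{main}, \ref{midlog} and~\ref{midsym}). In the first row, our method solves $(nK/\varepsilon)^{\mathcal{O}(m)}$ subproblems with two-sided constraints.}\label{results}
\end{table}

Table~\ref{results} summarizes the results. For fixed $r$, its first row leads to quasi-polynomial approximation schemes for the min-max and min-max regret versions of shortest path, spanning tree, selection and assignment. All ratios refer to the optimum for the $K$ scenarios that were drawn, and no scenario is discarded from the objective. The number $K$ may be far too small to estimate a covariance matrix. We do not improve any worst-case bound.

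Section~\ref{tools} develops the properties of log-concave samples that we need. Section~\ref{scheme} contains the approximation scheme, and Section~\ref{midpoint} the analysis of the midpoint method. Open questions follow in Section~\ref{conc}.

\section{Log-Concave Scenarios}\label{tools}

The starting point is that the objective value limits the size of the set of good solutions. If many very different solutions have a low mean cost, then a typical scenario makes one of them much cheaper than its mean, and so every solution has a large regret. Measured in units of $\OPT$, the set of good solutions therefore has bounded mean width. We will see that such a set behaves as if its dimension were polylogarithmic.

The letter $C$ denotes absolute constants that may change from line to line. Ties between minimizers are broken lexicographically. Log-concavity is preserved under affine maps, independent sums, and conditioning on linear equations. A log-concave vector with mean $\mu$ and covariance $\Sigma$ can be written as $\mu+\Sigma^{1/2}Z$, where $Z$ is log-concave and \emph{isotropic} (mean zero, identity covariance). A \emph{gauge} is a finite, nonnegative, convex and positively homogeneous function. We use three known results.

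\begin{itemize}
\item[(F1)] If $Z$ is isotropic and log-concave, in any dimension, and $f$ is 1-Lipschitz, then $\Prob(|f(Z)-\E f(Z)|>t)\le2e^{-t/C}$.

By \cite{GM83}, this follows from the bound $C$ on the Poincar\'e constant of $Z$. That bound is the recently proved Kannan--Lov\'asz--Simonovits conjecture, see \cite[Theorem~1.1]{BKL26} and \cite{BK26}.

\item[(F2)] If $Z,Z'$ are isotropic and log-concave in $\R^n$ and $h$ is a gauge, then $\E h(Z')\le C\log n\cdot\E h(Z)$.

This is the two-sided Gaussian comparison of Bizeul and Klartag \cite[Theorem~1.5]{BK25}, applied to $Z$ and to $Z'$ with the above bound on the Poincar\'e constant. One side of the comparison is due to Eldan and Lehec \cite{EL14}.

\item[(F3)] If $z$ is log-concave, $Q=-Q$ is closed and convex, and $\theta\ge1$, then $\Prob(z\notin\theta Q)\le\Prob(z\notin Q)^{(1+\theta)/2}$, see \cite{LS93} and \cite[(2)]{F08}.

In particular, a real log-concave variable $\xi$ satisfies $\Prob(|\xi|>t\,\E|\xi|)\le2e^{-t/C}$ and $\E\xi^2\le C(\E|\xi|)^2$.
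\end{itemize}

For the rest of this section, fix one log-concave vector $c$ with mean $\mu$ and covariance $\Sigma$, and let $c_1,c_2,\dots$ be independent copies. Put $z=c-\mu$ and $z_i=c_i-\mu$. Let $x_0$ minimize $\mu^\top x$ over $\X$, and define
\[ a(x)=\mu^\top(x-x_0),\qquad \|v\|=\E|c^\top v|. \]
By (F3), the standard deviation $|\Sigma^{1/2}v|$ of $c^\top v$ is at most $C\|v\|$.

\begin{lemma}\label{concentration}
Let $V\subseteq\R^n$ satisfy $\|v\|\le\sigma$ for all $v\in V$. Suppose that replacing any one argument $c_i$ by $c_i'$ changes $\Phi(c_1,\dots,c_N)$ by at most $\frac1N\sup_{v\in V}|(c_i-c_i')^\top v|$. Then, for all $u>0$,
\[ \Prob\Big(|\Phi-\E\Phi|>C\sigma\big(\sqrt{u/N}+u/N\big)\Big)\le2e^{-u}. \]
\end{lemma}
\begin{proof}
Write $c_i=\mu+\Sigma^{1/2}Z_i$. Then $\Phi$ is $\beta$-Lipschitz in each $Z_i$, with $\beta=C\sigma/N$. By (F1), the increments $\Delta_i$ of the Doob martingale of $\Phi$ satisfy $\E[e^{\lambda\Delta_i}\mid Z_1,\dots,Z_{i-1}]\le e^{C\lambda^2\beta^2}$ for $|\lambda|\le1/(C\beta)$. Multiplying these bounds and applying Markov's inequality gives the claim.
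\end{proof}

The next lemma rescales the solutions of low mean cost into a single set $Y$. The choice of $M$ is modelled on the critical radius of statistical learning theory \cite{BBM05}.

\begin{lemma}\label{local}
There are a number $M\ge0$ and a set $Y\ni0$, depending only on $\X$ and the distribution of $c$, such that the following holds with $h(z)=\sup_{y\in Y}(-z^\top y)$.
\begin{itemize}
\item[(a)] If $x\in\X$, $t>0$ and $t\ge\max\{M,a(x)\}$, then $x-x_0\in tY$.
\item[(b)] $\E h(z)\le3$, with equality if $M>0$. All $y\in Y$ satisfy $0\le\mu^\top y\le1$ and $\|y\|\le7$.
\item[(c)] Almost surely, $\reg(c,x_0)\ge M(h(z)-1)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $t>0$ let
\[ Y_t=\{y\in\conv\X-x_0:\mu^\top y\le t\},\qquad w(t)=\E\max_{y\in Y_t}(-z^\top y). \]
By convexity, $Y_t/t\subseteq Y_s/s$ for $s\le t$. So $w(t)/t$ is nonincreasing, while $w$ is nondecreasing and bounded. Hence $w$ is continuous, and $M=\inf\{t>0:w(t)\le3t\}$ is finite.

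If $M>0$, then $w(M)=3M$, and we take $Y=Y_M/M$. If $M=0$, we take $Y=\bigcup_{t>0}Y_t/t$, and $\E h(z)\le3$ by monotone convergence. In both cases (a) holds, and $0\le\mu^\top y\le1$ on $Y$. Since $z$ is centered, $\E|z^\top y|=2\E\max\{0,-z^\top y\}\le6$, which completes (b). Finally, $x_0+My\in\conv\X$ for $y\in Y$, so $\reg(c,x_0)\ge-Mc^\top y\ge M(-z^\top y-1)$.
\end{proof}

Let $V=Y-Y$. Then $Y\subseteq V$, and all $v\in V$ satisfy $|\mu^\top v|\le1$ and $\|v\|\le14$. For fixed signs $s_i$, the vectors $\pm k^{-1/2}\sum_{i\le k}s_iz_i$ are centered and log-concave with covariance $\Sigma$. Applying (F2) to the gauge $h(\Sigma^{1/2}\,\cdot\,)$ gives, for every $k\ge1$,
\begin{equation}\label{width}
\E\sup_{v\in V}\Big|\frac1k\sum_{i\le k}s_iz_i^\top v\Big|\le\frac{C\log n}{\sqrt k}.
\end{equation}
Given $0<\varepsilon\le1$, we use the parameters
\[ L=\ln(nK/\varepsilon),\qquad \delta=\frac{\varepsilon}{C_0L},\qquad N=\Big\lceil\frac{C_0L^2}{\delta^2}\Big\rceil=\mathcal{O}(\varepsilon^{-2}L^4). \]
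Here $C_0$ is a sufficiently large absolute constant. Up to the end of the proof of Theorem~\ref{main}, the constants $C$ do not depend on $C_0$.

\begin{lemma}\label{sample}
Fix $B\subseteq I\subseteq[K]$ with $|B|=N$. With probability at least $1-e^{-5L}$, all of the following hold.
\begin{itemize}
\item[(i)] For all $v\in V$, the averages of $z_i^\top v$ over $B$ and over $I$ lie in $[-\delta,\delta]$.
\item[(ii)] For all $x\in\X$, $\max\{M,a(x)\}\le\frac2N\sum_{i\in B}\reg(c_i,x)$.
\item[(iii)] For all $v\in V$, $\|v\|\le\frac1N\sum_{i\in B}|c_i^\top v|+\delta$.
\item[(iv)] For all $v\in V$ with $\|v\|\le2\delta$, fewer than $N$ indices $i\in I$ have $|c_i^\top v|>\varepsilon/16$.
\item[(v)] For all $v\in V$ and $i\in I$, $|c_i^\top v|\le CL$.
\end{itemize}
\end{lemma}

Parts (iii) and (iv) adapt standard arguments on random measurements, see \cite{MPT07} and \cite{ALPT10}, respectively.

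\begin{proof}
Except in (iv), we use Lemma~\ref{concentration} with $\sigma=14$ and $u=20L$. Note that $CL/\sqrt N\le\delta$ if $C_0$ is large. Then (i) follows from \eqref{width} with $k=N$ and $k=|I|$. Part (v) follows from \eqref{width} with $k=1$ and a union bound over $I$.

For (ii), Lemma~\ref{concentration} gives $\frac1N\sum_{i\in B}h(z_i)\ge\E h(z)-1$. By Lemma~\ref{local}(b,c), the average of $\reg(c_i,x_0)$ over $B$ is thus at least $M$. Let $t=\max\{M,a(x)\}$, which we may assume to be positive. Then $x-x_0\in tY$. Averaging the identity
\[ \reg(c_i,x)=\reg(c_i,x_0)+a(x)+z_i^\top(x-x_0) \]
over $B$ and using (i), we obtain at least $M+a(x)-\delta t\ge t/2$.

For (iii), let $\Phi=\sup_{v\in V}\big(\|v\|-\frac1N\sum_{i\in B}|c_i^\top v|\big)$, and let $s_i$ be independent random signs. Symmetrization and the contraction principle \cite[Theorem~4.12]{LT91} give
\[ \E\Phi\le4\,\E\sup_{v\in V}\Big|\frac1N\sum_{i\in B}s_ic_i^\top v\Big|\le\frac{4+C\log n}{\sqrt N}, \]
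where we used $|\mu^\top v|\le1$ and \eqref{width}. By Lemma~\ref{concentration}, $\Phi\le CL/\sqrt N\le\delta$.

For (iv), fix a set $S\subseteq I$ of size $N$ and signs $s_i$. Let $\Phi$ be the supremum of $\frac1N\sum_{i\in S}s_ic_i^\top v$ over all $v\in V$ with $\|v\|\le2\delta$. Since $|\mu^\top v|\le\|v\|$, \eqref{width} gives $\E\Phi\le3\delta$. Lemma~\ref{concentration} with $\sigma=2\delta$ and $u=20NL$ shows that $\Phi\le C\delta L\le\varepsilon/16$, except with probability $2e^{-20NL}$. A violation of (iv) implies $\Phi>\varepsilon/16$ for some choice of $S$ and the signs, and there are at most $(2K)^N\le e^{NL}$ choices.

The failure probabilities add up to at most $12e^{-19L}\le e^{-5L}$.
\end{proof}

\section{Approximation with Few Scenarios}\label{scheme}

The idea is to guess, up to a small error, the values of an optimal solution $x^*$ in a few scenarios, and to ask for any solution $y$ with about the same values. By Lemma~\ref{sample}, $y$ is then close to $x^*$ in almost all scenarios. For a robust objective this is not enough, because a single scenario can spoil $y$. We therefore add the offending scenarios to the guess. This changes $y$ and may create new offenders, so the main task is to show that the process stops early.

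A \emph{query} consists of a set $J\subseteq[K]$, a scale $T>0$, and a vector $g\in\{0,\dots,\lceil1/\delta\rceil\}^J$. It refers to the subproblem
\[ \min_{x\in\X}\max_{j\in J}|\ell_j(x)-g_j\delta T|. \tag{Q} \]
In the terminology of \cite{CG16}, this is a generalized min-max regret problem with the scenarios $\pm c_j$, $j\in J$. We only need to solve it approximately. An \emph{oracle} answers each query with some $y\in\X$, whose value in (Q) must be at most $2\delta T$ whenever the optimum of (Q) is at most $\delta T$. The answer may be any measurable function of the query and of $(c_j)_{j\in J}$, but it may not depend on the other scenarios.

\paragraph{Algorithm.} Let $m=3rN$. Compute the midpoint solution $\hat x$, and return it if $\val(\hat x)=0$. Otherwise, ask all queries in which $|J|\le m$ and $T$ is an integer power of two in $[\val(\hat x)/K,\,2\val(\hat x)]$. Return the answer $y$ with the smallest $\val(y)$.

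\begin{theorem}\label{main}
Let $\X\subseteq\R^n$ be compact, let the scenarios have $r$ sources, and let $0<\varepsilon\le1$. The algorithm asks $(nK/\varepsilon)^{\mathcal{O}(m)}$ queries, each with at most
\[ m=\mathcal{O}\big(r\varepsilon^{-2}\log^4(nK/\varepsilon)\big) \]
scenarios. For every oracle, it returns a $(1+\varepsilon)$-approximation for (R) with probability at least $1-1/(nK)$.
\end{theorem}
\begin{proof}
The bound on the number of queries is immediate. Call a class \emph{large} if it has at least $N$ members, and \emph{small} otherwise. In each large class $I$, fix a subset $B$ of size $N$. Each large class has its own $M$, $a$, $V$ and $\|\cdot\|$. Let $\mathcal{E}$ be the event that the conclusions of Lemma~\ref{sample} hold for all large classes. Let $J_0$ be the union of the sets $B$ and of all small classes, so that $|J_0|\le rN$.

In Steps 1 to 3 we assume $\mathcal{E}$. If $\OPT=0$, then $\val(\hat x)=0$ and we are done. Otherwise, let $x^*$ be optimal and put
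\[ T=2^{\lceil\log_2\OPT\rceil},\qquad g_j=\lfloor\ell_j(x^*)/(\delta T)\rfloor\quad(j\in[K]). \]
Then $\OPT\le T<2\,\OPT$, so the algorithm tries this scale. Let $y(J)$ be the answer to the query $(J,T,g|_J)$.

\emph{Step 1: The answers are close to $x^*$.} Let $J\supseteq J_0$ and $y=y(J)$. As $x^*$ has value at most $\delta T$ in (Q), we have
\begin{equation}\label{inside}
|c_j^\top(y-x^*)|\le3\delta T\le\varepsilon T/4\quad\text{and}\quad\ell_j(y)\le2T\qquad\text{for all }j\in J.
\end{equation}
Consider a large class. By Lemma~\ref{sample}(ii), the numbers $M$, $a(y)$ and $a(x^*)$ are at most $4T$. Lemma~\ref{local}(a), Lemma~\ref{sample}(iii) and \eqref{inside} now give
\begin{equation}\label{close}
\frac{y-x^*}{4T}\in V\qquad\text{and}\qquad\Big\|\frac{y-x^*}{4T}\Big\|\le\frac{3\delta}4+\delta\le2\delta.
\end{equation}

\emph{Step 2: The scale has a short description.} Let $x^\circ\in\X$ minimize the maximum of the functions $a(x)$ of the large classes and the functions $\reg(c_i,x)$ for $i$ in a small class. Note that $x^\circ$ depends only on scenarios in $J_0$. By Lemma~\ref{sample}(ii), this maximum is at most $2\,\OPT$ at $x^*$, and hence also at $x^\circ$.

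In a large class we also have $M\le2\,\OPT$, so $x^\circ-x^*\in2\,\OPT\cdot V$. Lemma~\ref{sample}(v) gives $\ell_i(x^\circ)\le CL\cdot\OPT$ for its members. For $i$ in a small class, $\ell_i(x^\circ)\le\reg(c_i,x^\circ)+\ell_i(x^*)\le3\,\OPT$. Thus $\OPT\le\val(x^\circ)\le CL\cdot\OPT$. If $i_0$ is a worst scenario for $x^\circ$, it follows that
\begin{equation}\label{scale}
T=2^{\lceil\log_2\ell_{i_0}(x^\circ)\rceil-b}\qquad\text{for an integer }0\le b\le CL.
\end{equation}

\emph{Step 3: A sequence of queries.} We define sets $J_1\subseteq J_2\subseteq\dots$ and write $y_k=y(J_k)$. Let $J_1=J_0\cup\{i_0\}$ and
\[ D=\{i\notin J_1:|c_i^\top(y_1-x^*)|>\varepsilon T/4\},\qquad J_2=J_1\cup D. \]
By \eqref{close} and Lemma~\ref{sample}(iv), $|D|<rN$, and so $|J_2|\le2rN$. For $k=2,3,\dots$, look for an index $i_k\notin J_k$ with
\begin{equation}\label{offend}
|c_{i_k}^\top(y_k-y_1)|>\varepsilon T/4.
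\end{equation}
If there is one, put $J_{k+1}=J_k\cup\{i_k\}$. Otherwise stop.

Suppose that we stop at step $k$. Then $|c_i^\top(y_k-x^*)|\le\varepsilon T/2$ for all $i\in[K]$. For $i\in J_k$ this follows from \eqref{inside}. For $i\notin J_k$ it follows from $i\notin D$ and the stopping rule. Hence $\val(y_k)\le(1+\varepsilon)\OPT$. If fewer than $R=rN$ indices were added by \eqref{offend}, then $|J_k|\le m$, and the algorithm sees $y_k$.

\emph{Step 4: The sequence is short.} Suppose that $\mathcal{E}$ holds and $R$ indices are added. Each $i_k$ lies in a large class, and in the seminorm of that class \eqref{close} gives
\begin{equation}\label{small}
\|y_k-y_1\|\le16\delta T.
\end{equation}
The \emph{transcript} of this run consists of $i_0$, $b$, $D$, the indices $i_2,\dots,i_{R+1}$, and the entries of $g$ on $J_{R+1}$. It is a list of at most $7R$ symbols, each with at most $3C_0e^{2L}$ possible values.

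Now fix a possible transcript before the scenarios are drawn, and do not condition on $\mathcal{E}$. Define $T$ by \eqref{scale}, and let $y_k$ be the answers to the queries that the transcript specifies. Call the transcript \emph{realized} if $\ell_{i_0}(x^\circ)>0$ and both \eqref{offend} and \eqref{small} hold for $k=2,\dots,R+1$. The quantities $T,y_1,\dots,y_k$, and the outcomes of the conditions for all earlier steps, depend only on the scenarios in $J_k$. The scenario $c_{i_k}$ is independent of these. By (F3), the conditional probability that \eqref{offend} and \eqref{small} both hold at step $k$ is therefore at most
\[ 2e^{-\varepsilon/(C\delta)}=2e^{-C_0L/C}. \]
So the probability that some transcript is realized is at most
\[ \Big((3C_0e^{2L})^7\cdot2e^{-C_0L/C}\Big)^R\le e^{-5L} \]
if $C_0$ is large. The algorithm succeeds whenever $\mathcal{E}$ holds and no transcript is realized. It thus fails with probability at most $(r+1)e^{-5L}\le e^{-L}\le1/(nK)$.
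\end{proof}

Since (Q) bounds costs from both sides, an FPTAS for nonnegative scenarios does not by itself provide an oracle. We use algorithms for the \emph{exact} problem instead, which asks for a solution of prescribed integer weight, as in \cite{PY00,ABV10}. Running times count arithmetic operations on the sampled numbers, including rounding.

\begin{corollary}\label{qptas}
Let the scenarios have $r$ sources. The min-max and min-max regret versions of shortest path (with nonnegative costs), spanning tree, selection and assignment can be approximated within $1+\varepsilon$, with probability at least $1-2/(nK)$, in time
\[ (nK/\varepsilon)^{\mathcal{O}(r\varepsilon^{-2}\log^4(nK/\varepsilon))}. \]
The algorithm for assignment is randomized, and the others are deterministic.
\end{corollary}
\begin{proof}
We use two properties. First, the exact problem can be solved in pseudo-polynomial time. Second, for a given scenario $c$ one can compute in polynomial time a representation
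\[ \reg(c,x)=\sum_{k=1}^n\lambda_k\phi_k(x)\qquad(x\in\X), \]
where $\lambda_k\ge0$ and $\phi_k:\X\to\{0,\dots,n\}$ is affine with linear coefficients in $\{0,\pm1\}$.
\begin{itemize}
\item For selecting $p$ items, let $\theta$ be the $p$-th smallest cost. The regret is the sum of $(c_e-\theta)x_e$ over $c_e>\theta$ and of $(\theta-c_e)(1-x_e)$ over $c_e<\theta$. The exact problem is solved by dynamic programming.
\item For spanning tree, let $c_{(1)}\le\dots\le c_{(n)}$ be the sorted costs, and let $E_k$ consist of the first $k$ edges. The regret is $\sum_{k<n}(c_{(k+1)}-c_{(k)})(\operatorname{rank}(E_k)-x(E_k))$. The exact problem is solved in \cite{BP87}.
\item For shortest path, add a loop of cost zero at the sink and unroll the graph into an acyclic graph with one layer per node. This maps the scenarios linearly, increases $n$ polynomially, and preserves $\opt(c_i)$ and $\OPT$. A path in the new graph can be shortened to an original path that is no more expensive in any scenario. Reduced costs give the representation, and dynamic programming solves the exact problem.
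\item For assignment, we use reduced costs and the randomized algorithm of \cite{MVV87}. By self-reduction and repetition, it returns the lexicographically first solution in all calls, with probability at least $1-1/(nK)$. It then agrees with a deterministic oracle.
\end{itemize}

To answer a query, put $\eta=\delta T/n^2$. For each $j\in J$, take the representation for $c_j$ and define
\[ f_j(x)=\sum_k\min\big\{\lfloor\lambda_k/\eta\rfloor,\lceil4T/\eta\rceil\big\}\,\phi_k(x),\qquad\tilde\ell_j(x)=\opt(c_j)-d(c_j)+\eta f_j(x). \]
Then $\tilde\ell_j\le\ell_j$. If $\tilde\ell_j(x)<4T$, no truncated term is active, so $\tilde\ell_j(x)\ge\ell_j(x)-\delta T$. Consider the conditions
\[ -2\delta T\le\tilde\ell_j(x)-g_j\delta T\le\delta T\qquad(j\in J). \]
Every $x$ of value at most $\delta T$ in (Q) satisfies them, and every $x$ that satisfies them has value at most $2\delta T$. The $f_j$ are affine, and their coefficients and values are integers of absolute value less than some $W=(n/\delta)^{\mathcal{O}(1)}$. Use their nonnegative values as the digits of one affine function in base $W$, and solve the exact problem for each of the at most $W^m$ admissible digit strings. If none is attained, return any fixed solution. This takes time $(n/\delta)^{\mathcal{O}(m)}$, and Theorem~\ref{main} gives the claim.
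\end{proof}

In Theorem~\ref{main}, the number $m$ has to grow at least linearly in $r$ and logarithmically in $K$. The following example applies to every method that returns the answer to a subproblem in which $x$ enters only through $m$ linear forms, however these are aggregated and however many subproblems are solved.

\begin{example}
Let the scenarios be the $r$ unit vectors of $\R^r$. Let $\X$ consist of the barycenter of the standard simplex and all its points with at most $m+1$ nonzero entries. Any $m$ linear forms take the same values at the barycenter as at one of these sparse points. So the oracle can always answer with a sparse point, which loses a factor of at least $r/(m+1)$.

Next, let $n=m+1=o(\log K)$, let $\X$ be the unit sphere together with the origin, and let the scenarios be standard Gaussian. Any $m$ linear forms vanish at a common unit vector, so the oracle never needs to return the origin. Put $\rho=\sqrt{2\ln K}$. Gaussian tail bounds and a net of the sphere show that, with probability tending to one, $\max_i|c_i|=(1+o(1))\rho$ and $\max_ic_i^\top x\ge(1-o(1))\rho$ for all unit vectors $x$. Since $\reg(c,x)=c^\top x+|c|$, every answer loses a factor of at least $2-o(1)$ for min-max regret.
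\end{example}

\section{Midpoint Approximation}\label{midpoint}

We now turn to a single source and the midpoint method, which needs only one nominal problem to be solved. The difficulty is that $\hat x$ depends on all scenarios. For our first bound we condition on $\bar c$, which fixes $\hat x$ and preserves log-concavity.

\begin{theorem}\label{midlog}
Let $\X\subseteq\R^n$ be compact, and let the scenarios be drawn independently from one log-concave distribution. With probability at least $1-1/K$, the midpoint solution is a $(C\log K)$-approximation for (R). The constant $C$ does not depend on $n$.
\end{theorem}
\begin{proof}
Condition on $\bar c$. The vector $(c_1,\dots,c_K)$ is then log-concave and exchangeable, so all $c_i$ have the same log-concave distribution with mean $\bar c$. Apply Lemma~\ref{local} to this conditional distribution. We have $\mu=\bar c$, $x_0=\hat x$ and $z_i=c_i-\bar c$.

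Let $\Sigma$ be the covariance of $z_i$. Exchangeability and $\sum_iz_i=0$ imply $\E z_iz_j^\top=-\Sigma/(K-1)$ for $i\ne j$. Hence, for all $y_1,\dots,y_K\in Y$,
\[ \operatorname{Var}\Big(\frac1K\sum_iz_i^\top y_i\Big)\le\frac1{K(K-1)}\sum_iy_i^\top\Sigma y_i\le\frac CK. \]
So $\frac1K\sum_ih(z_i)$ is a supremum of linear forms with standard deviation at most $C/\sqrt K$. It is therefore $(C/\sqrt K)$-Lipschitz in isotropic coordinates for $(z_1,\dots,z_K)$. Applying (F1) to this function and to each $h(z_i)$, we get
\[ \frac1K\sum_ih(z_i)\ge\E h(z_1)-1\qquad\text{and}\qquad\max_ih(z_i)\le3+C\log K, \]
except with probability $2e^{-\sqrt K/C}+2K^{-3}$. This is at most $1/K$ once $K$ exceeds a constant. For smaller $K$, and if $\OPT=0$, the worst-case ratio $K$ proves the claim.

By the first inequality and Lemma~\ref{local}(b,c), the average regret of $\hat x$ is at least $M$. As $\hat x$ minimizes the average regret, $M\le\OPT$. An optimal solution $x^*$ also satisfies $a(x^*)=\frac1K\sum_ic_i^\top(x^*-\hat x)\le\OPT$. Thus $x^*-\hat x\in\OPT\cdot Y$, and for every $i$,
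\[ \ell_i(\hat x)=\ell_i(x^*)-a(x^*)-z_i^\top(x^*-\hat x)\le(1+h(z_i))\,\OPT.\qedhere \]
\end{proof}

The order $\log K$ is tight for both criteria. Take two parallel edges, one with an exponentially distributed cost of mean $1$, and one with the constant cost $2$. With probability tending to one, the midpoint method picks the first edge, whose value is $(1+o(1))\ln K$. The value of the second edge is at most $2$.

This example is skewed. If $c-\mu$ and $\mu-c$ have the same distribution, the ratio becomes constant. We use the reflection argument behind the 2-approximations of \cite{KZ06,C12}. The reflected scenarios are not part of the sample, so we first need a solution that is good for the distribution itself. Theorem~\ref{main} provides it through a sample compression argument \cite{FW95}.

\begin{theorem}\label{midsym}
Let $\X\subseteq\R^n$ be compact, and let the scenarios be drawn independently from one centrally symmetric log-concave distribution. For $0<\varepsilon\le1$, the midpoint solution is a $(3+17\varepsilon)$-approximation for min-max regret with probability at least
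\[ 1-C\varepsilon^{-4}\log^{10}(nK/\varepsilon)\,K^{-\varepsilon/2}. \]
In particular, if $K\to\infty$ and $\log n=K^{o(1)}$, its ratio is at most $3+o(1)$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Let $m=3N$ and $p=C_1mL/K$ for a large absolute constant $C_1$. We may assume $K\ge2m$ and $p<1/2$, since otherwise the probability bound is trivial. Outcomes with $\OPT=0$ need no argument. For a fresh scenario $c$, define
\[ q=\min\{\tau\ge0:\Prob(\reg(c,y)>\tau)\le p\text{ for some }y\in\X\}. \]
By compactness and Fatou's lemma, the minimum is attained at some $y^\circ$. Neither $q$ nor $y^\circ$ depends on the sample.

We first compare $q$ with $\OPT$. Apply the proof of Theorem~\ref{main} with an oracle that solves (Q) exactly. With probability at least $1-e^{-L}$, the event $\mathcal{E}$ holds and some query $(J,T,g)$ with $|J|\le m$ has an answer $y$ with $\val(y)\le(1+\varepsilon)\OPT$. Here $\OPT\le T<2\,\OPT$, and $T$ is given by \eqref{scale} with $i_0\in J$. Round $(1+\varepsilon)\OPT$ up to an integer multiple $\tau$ of $\varepsilon T$. Then $\tau\le(1+3\varepsilon)\OPT$.

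The tuple $(J,i_0,b,g,\tau/(\varepsilon T))$ has at most $e^{CmL}$ possible values. For a fixed tuple, $y$ and $\tau$ depend only on the scenarios in $J$. Given these scenarios, if $\Prob(\reg(c,y)>\tau)>p$, then $\val(y)\le\tau$ has probability at most $(1-p)^{K-m}\le e^{-C_1mL/2}$. By a union bound, $\mathcal{E}$ and
\begin{equation}\label{quantile}
q\le(1+3\varepsilon)\OPT
\end{equation}
hold except with probability $2e^{-L}$.

Next, consider the closed, convex and symmetric set
\[ Q=\{z:\reg(\mu+z,y^\circ)\le q\text{ and }\reg(\mu-z,y^\circ)\le q\}. \]
By the symmetry of the distribution, $\Prob(z_i\notin Q)\le2p$. Let $\theta=1+\varepsilon$. By (F3), all $z_i$ lie in $\theta Q$, except with probability
\[ K(2p)^{1+\varepsilon/2}\le(2pK)^2K^{-\varepsilon/2}\le C\varepsilon^{-4}L^{10}K^{-\varepsilon/2}. \]
In that case $(\mu\pm z_i/\theta)^\top(y^\circ-x)\le q$ for all $x\in\X$. Since $a(y^\circ)\ge0$, this gives $|z_i^\top(x-y^\circ)|\le\theta(q+a(x))$. We apply this to $\hat x$ and to an optimal solution $x^*$:
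\begin{align*}
\reg(c_i,\hat x)&=\reg(c_i,x^*)+a(\hat x)-a(x^*)+z_i^\top(\hat x-y^\circ)+z_i^\top(y^\circ-x^*)\\
&\le\OPT+2\theta q+(1+\theta)\,a(\hat x)+\varepsilon\,a(x^*).
\end{align*}
By Lemma~\ref{sample}(ii), $M$ and $a(x^*)$ are at most $2\,\OPT$. From $\bar c^\top(\hat x-x_0)\le0$, Lemma~\ref{local}(a) and Lemma~\ref{sample}(i) we get $a(\hat x)\le\delta\max\{M,a(\hat x)\}$. Hence $a(\hat x)\le\delta M\le2\delta\,\OPT$. Together with \eqref{quantile}, the ratio is at most
\[ 1+2(1+\varepsilon)(1+3\varepsilon)+6\delta+2\varepsilon\le3+17\varepsilon.\qedhere \]
\end{proof}

One might expect the constant $2$, as for symmetric uncertainty sets. But an optimal solution can adapt to the one sampled scenario that is worst for the midpoint, and this makes $3$ the correct constant.

\begin{example}
Let $K\to\infty$ and $\nu=\lceil e^{\ln^2K}\rceil$. Let $u$ be uniform on $[-1,1]$, and let $\xi_1,\dots,\xi_\nu$ be centered Gaussians of variance $1/(2\ln\nu)$, all independent. Consider a shortest path instance with $\nu+2$ parallel edges and the costs
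\[ e_0:\ 0,\qquad e_*:\ K(1-u)-3,\qquad e_j:\ K^{-1/4}-u-\xi_j\quad(j\in[\nu]). \]
This distribution is log-concave and centrally symmetric, and $\log n=K^{o(1)}$. Let $i^*$ be the scenario with the largest $u$, and let $j^*$ maximize $\xi_j$ in that scenario. By standard tail bounds, the following hold with probability $1-o(1)$.
\begin{itemize}
\item In every scenario, $\max_j\xi_j=1+o(1)$.
\item In every scenario other than $i^*$, $\xi_{j^*}=o(1)$.
\item The sample averages of $u$ and of all $\xi_j$ are $o(K^{-1/4})$. So the midpoint method picks $e_0$.
\end{itemize}
Fix $0<\gamma<1$. With probability tending to $\frac\gamma2e^{-3/2}$, we have $K(1-u)\le\gamma$ in scenario $i^*$ and $K(1-u)>3$ in all others. Then $e_0$ has regret at least $3-\gamma$ in scenario $i^*$. In that scenario, $e_{j^*}$ costs $-2+o(1)$, and no edge costs less than $-3$. In any other scenario, $e_{j^*}$ costs $-u+o(1)$, and no edge costs less than $-u-1-o(1)$. Hence $\OPT\le1+o(1)$, and the ratio is at least $3-\gamma-o(1)$ with a probability that does not vanish.
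\end{example}

\section{Conclusions}\label{conc}

In the worst case, aggregating $K$ scenarios to $m$ loses a factor of $K/m$. For independent samples from a bounded number of log-concave distributions, we have shown that subproblems with polylogarithmically many scenarios suffice for a $(1+\varepsilon)$-approximation with high probability, whatever the feasible set. For a single such distribution, the ratio of the midpoint method drops from $K$ to $\mathcal{O}(\log K)$. For regret it drops to $3+o(1)$ if the distribution is symmetric and $\log n=K^{o(1)}$.

The scheme enumerates quasi-polynomially many subproblems and is not meant to be practical. It remains open whether the problems of Corollary~\ref{qptas} have polynomial-time schemes in this model, and whether the exponent $4$ in Theorem~\ref{main} can be lowered to $1$. The corollary also leaves out $s$-$t$ cut, for which we have no efficient oracle, although both midpoint theorems apply to it.

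\end{document}
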